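# Spectral Filtering for Matérn Regression: The Roles of Kernel Lengthscale and Design Diffraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matérn kernel ridge regression is accurate only if a region the size of the kernel lengthscale carries enough information to overcome the noise. We ask what remains of this barrier when the ridge is replaced by the best monotone spectral filter. For randomly perturbed lattices on the torus, ranging from bounded jitter to independent uniform sampling, we prove matching upper and lower bounds on the oracle risk under explicit sample-size and noise conditions. The kernel-information term is replaced by a weighted sum of the diffraction intensities of the design. With $M$ observations per kernel volume and unit signal-to-noise ratio, this term has order $M^{-1}$ for independent points. For jittered points it has order $M^{-2}$, $M^{-2}\log M$, and $M^{-1-2/d}$ in dimensions one, two, and $d\ge3$. On the exact lattice it reduces to the known kernel-resolution term. Spectral cutoff attains the oracle and can be accurate even when the information at the kernel scale tends to zero. Gradient descent cannot, despite its infinite qualification.

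## 1. Introduction

Ridge regression, gradient descent, and principal component regression all act on the data through a function of the kernel matrix. For a fixed kernel, these spectral filters are usually compared by their qualification, the largest smoothness they can exploit. The fine structure of the design does not enter the usual rates. This paper shows that the comparison changes when the kernel lengthscale is short.

Consider $N$ observations on the $d$-dimensional torus with spacing $h$ and noise level $\sigma$. The target has amplitude $A$, lengthscale $\ell$, and regularity $\beta$. The Matérn kernel has lengthscale $\rho$ and regularity $\tau$. Put

$$
\mathsf I_\ell=\frac{A^2N\ell^d}{\sigma^2},\qquad \mathsf I_\rho=\frac{A^2N\rho^d}{\sigma^2}.
$$

For quasi-uniform designs and $\beta\le2\tau$, Sanz-Alonso [15, Thm. 3.4] proved that optimally tuned ridge regression has risk of order

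$$
A^2\Big[1\wedge\max\big\{(h/\ell)^{2\beta},\ (h/\rho)^{4\tau},\ \mathsf I_\ell^{-2\beta/(2\beta+d)},\ \mathsf I_\rho^{-4\tau/(4\tau+d)}\big\}\Big].\tag{1.1}
$$

The first and third terms bind every estimator. The second binds every linear combination of the kernel translates. The fourth is proved for ridge only. **Does this kernel-information term belong to the kernel or to the ridge, and what takes its place when the filter is chosen optimally?**

The answer involves a feature of the design that fill distance and mesh ratio do not record. Let $\omega_k=N^{-1}\sum_je^{-2\pi ik\cdot x_j}$. The numbers $\mathbb E|\omega_k|^2$ are the diffraction intensities of the design. For $\rho\le\ell$, and under the conditions of Section 3, the best monotone filter has risk of order

$$
\inf_r\Big\{A^2(r/\ell)^{2\beta}+A^2B(r)+\frac{\sigma^2}{Nr^d}\Big\},\qquad
B(r)=\sum_{|k|\ge1/r}\frac{\mathbb E|\omega_k|^2}{\big[(1+(2\pi\rho|k|)^2)^\tau-1\big]^2}.\tag{1.2}
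$$

For $\sigma=A$ and $M=N\rho^d\ge C\log^2N$, the kernel-dependent part of the risk is as follows.

| Filter | Design | Kernel term |
|---|---|---|
| ridge | any of those below | at least $M^{-4\tau/(4\tau+d)}$ |
| gradient descent | independent or jittered | at least $M^{-1}$ |
| best monotone | independent uniform | $M^{-1}$ |
| best monotone | jittered, $d=1$ | $M^{-2}$ |
| best monotone | jittered, $d=2$ | $M^{-2}\log M$ |
| best monotone | jittered, $d\ge3$ | $M^{-1-2/d}$ |
| best monotone | lattice | $M^{-4\tau/d}$ |

For example, take $d=1$ and $\beta=\tau=2$, as in the experiments of [15], and fix $\ell$. To attain the minimax rate $N^{-4/5}$, ridge needs $M\gtrsim N^{9/10}$. The best filter needs $M\gtrsim N^{4/5}$ on independent points, $M\gtrsim N^{2/5}$ on jittered points, and $M\gtrsim N^{1/10}$ on the lattice. The last two designs are indistinguishable in (1.1).

### 1.1. Contributions and proof ideas

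Theorem 3.1 is a benchmark: on the lattice, the fourth term of (1.1) can be deleted. Proposition 3.2 shows that concave filters, including gradient descent, still require $\mathsf I_\rho\gtrsim1$. Theorem 3.3, the main result, proves (1.2) for random designs. Its corollaries identify critical dimensions two and four, and give sharp rates far below the threshold $\mathsf I_\rho=1$.

To average over distances longer than $\rho$, a filter must cut the spectrum very near its upper edge. Relative eigenvalue gaps are small there, so weak fluctuations of the design distort the retained eigenfunctions. We control these fluctuations in an energy norm adapted to the edge. We then correct each low Fourier mode to an approximate eigenfunction. After a deterministic shift of the eigenvalue, the second-order error is smaller than the correction itself. The size of the correction, $B(r)$, therefore bounds the bias from both sides.

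### 1.2. Relation to prior work

The closest work is [15], whose kernel and target class we adopt. Xiang, Dai, Genton, and Wang [21] give shrinking support radii for which Wendland ridge regression remains rate optimal. Mu, Xiong, and Shen [13] characterize training-point consistency of ridge regression with varying lengthscale on grids. Wenzel and Santin [20] study shape parameters in noiseless interpolation. These results concern ridge regression or interpolation.

For the qualification theory of filters with a fixed kernel, see [3, 4, 7]. That cutoff is never much worse than ridge in fixed design is due to Dhillon, Foster, Kakade, and Ungar [6]. Kim, Fu, Bartlett, Lee, and Wu [11] compare cutoff with all monotone filters in random-design linear regression. Like them, we reduce a monotone filter to a cutoff in the lower bound. Other analyses give perturbation bounds [19], proportional asymptotics [9], or rates under a prescribed spectral profile of the target [2, 18]. Our task is to determine that profile for a geometric design, uniformly in the lengthscale and near the spectral edge. To our knowledge, neither bound in (1.2) was known in this regime.

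The diffraction of perturbed lattices is classical [8, 16], and its role in numerical integration is well known [14]. Our subspace estimates follow the Davis–Kahan method [5] in relative form, as in [10]. Correcting a trial function and subtracting the mean of the resulting quadratic term is a standard device for Schrödinger operators with white-noise potential [1, 12]. We use that idea, but no theorem from that theory.

### 1.3. Organization

Section 2 defines the filters and designs. Section 3 states the results, and Section 4 proves them. Section 5 describes their limits. The supplement proves four auxiliary estimates.

## 2. Model and assumptions

### 2.1. Observations and spectral filters

On $\mathbb T^d=(\mathbb R/\mathbb Z)^d$ we observe $y_j=f(x_j)+\xi_j$. The $\xi_j$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of the design, and $\sigma>0$. Write $e_k(x)=e^{2\pi ik\cdot x}$. Subscripts $k,q,q'\in\mathbb Z^d$ on a function or measure denote Fourier coefficients. Set

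$$
p(t)=(1+(2\pi\rho t)^2)^\tau-1,\qquad p_k=p(|k|).
$$

The normalized Matérn kernel has Fourier coefficients $(1+p_k)^{-1}$. Its reproducing kernel Hilbert space $\mathcal H$ has norm $\|u\|_{\mathcal H}^2=\sum_k(1+p_k)|u_k|^2$.

Let $\omega=N^{-1}\sum_j\delta_{x_j}$ and $\langle u,v\rangle_N=\int u\bar v\,d\omega$. Define $C_X$ on $\mathcal H$ by $\langle C_Xu,v\rangle_{\mathcal H}=\langle u,v\rangle_N$. Its nonzero eigenvalues $t_1,\dots,t_N$ are those of the kernel matrix divided by $N$. Let $u^{(i)}$ be corresponding eigenfunctions, orthonormal for $\langle\cdot,\cdot\rangle_N$.

A *monotone filter* is a nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$. It defines the estimator

$$
\widehat f_\varphi=\sum_{i=1}^N\varphi(t_i)\langle y,u^{(i)}\rangle_N\,u^{(i)}.
$$

Ridge corresponds to $\varphi(t)=t/(t+\eta)$. This filter is concave, as are those of iterated ridge, gradient flow, and gradient descent with step at most $1/\max_it_i$. Spectral cutoff, or principal component regression, corresponds to $\varphi=\mathbf 1_{(\theta,\infty)}$. For $f\in\mathcal H$,

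$$
\mathbb E_\xi\|\widehat f_\varphi-f\|_2^2=\|f-\varphi(C_X)f\|_2^2+\frac{\sigma^2}N\sum_i\varphi(t_i)^2\|u^{(i)}\|_2^2.\tag{2.1}
$$

### 2.2. Target class and designs

The class $\mathcal F=\mathcal F_\beta(A,\ell)$ consists of the real functions with $\sum_k(1+(2\pi\ell|k|)^2)^\beta|f_k|^2\le A^2$. Let $n\ge2$, $N=n^d$, and $h=1/n$. The design is

$$
x_j=hj+aU_j\pmod1,\qquad j\in\{0,\dots,n-1\}^d,
$$

where the $U_j$ are independent and uniform on $[-\frac12,\frac12]^d$. Thus $a=0$ gives the lattice, and $a=0.4h$ gives the jitter used in [15]. The choice $a=h$ places one uniform point in each cell, and $a=1$ gives independent uniform points.

Put $\nu_k=\mathbb Ee^{-2\pi iak\cdot U_j}$ and $s(t)=1\wedge(at)^2$. Independence gives

$$
\mathbb E|\omega_k|^2=\frac{1-|\nu_k|^2}N+|\nu_k|^2\mathbf 1_{\{k\in n\mathbb Z^d\}},\qquad1-|\nu_k|^2\asymp s(|k|).\tag{2.2}
$$

The two summands are called the diffuse part and the Bragg peaks. The oracle risk is

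$$
\mathcal R^{\rm sp}=\inf_\varphi\sup_{f\in\mathcal F}\mathbb E\|\widehat f_\varphi-f\|_2^2.
$$

The expectation is over design and noise. The filter may depend measurably on the design and on all parameters, but not on the responses.

Throughout, $\beta>d/2$, $\tau>d/2+1$, and $h\le\rho\le\ell\le1$. Except in Theorem 3.1, we assume $a_0h\le a\le1$ for a fixed $a_0>0$. Constants depend only on $d,\beta,\tau,a_0$ unless a subscript indicates otherwise. We abbreviate

$$
M=N\rho^d,\qquad V(r)=\frac{\sigma^2}{Nr^d},\qquad \mathsf S_\ell=\mathsf I_\ell^{-2\beta/(2\beta+d)},\qquad r_\ell=\ell\,\mathsf I_\ell^{-1/(2\beta+d)},
$$

so that $V(r_\ell)=A^2(r_\ell/\ell)^{2\beta}=A^2\mathsf S_\ell$.

## 3. Main results

### 3.1. The lattice benchmark

**Theorem 3.1 (Lattice oracle).** *There is $h_0>0$ such that, if $a=0$ and $h\le h_0$, then*

$$
\mathcal R^{\rm sp}\asymp A^2\big[1\wedge\max\{(h/\ell)^{2\beta},(h/\rho)^{4\tau},\mathsf S_\ell\}\big].
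$$

On the lattice only the Bragg peaks are present, and $B(r)\asymp(h/\rho)^{4\tau}$ for all $r\ge h$. The kernel-resolution term of (1.1) is thus the Bragg contribution to (1.2).

### 3.2. Concave filters

**Proposition 3.2 (Persistence of the information threshold).** *There is $C>0$ such that, if $M\ge C\log N$, every concave monotone filter has worst-case risk $\gtrsim A^2(1\wedge\mathsf I_\rho^{-1})$. If $\mathsf I_\rho\ge1$ and $r_\rho=\rho\,\mathsf I_\rho^{-1/(4\tau+d)}$ satisfies $Nr_\rho^d\ge C\log N$, every ridge filter has worst-case risk $\gtrsim A^2\mathsf I_\rho^{-4\tau/(4\tau+d)}$.*

### 3.3. The diffraction oracle

For a resolution $0<r\le1$, put $\Lambda=p(1/r)$ and $\theta=\theta_r=(1+\Lambda)^{-1}$. Thus $\theta_r$ is the kernel multiplier at frequency $1/r$. Define

$$
\Phi(r)=A^2(r/\ell)^{2\beta}+A^2B(r)+V(r),\qquad
\kappa(r)^2=\frac1{\theta^2\Lambda}\sum_{|k|\ge1/r}\frac{\mathbb E|\omega_k|^2}{p_k}.
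$$

The number $\kappa(r)$ measures the design fluctuations relative to the spectral gap at resolution $r$. Given a constant $C_0$, call $r$ *admissible* if

$$
N(r\wedge\rho)^d\ge C_0\log N\qquad\text{and}\qquad\kappa(r)^{-2}\ge C_0\log N.\tag{3.1}
$$

When $\mathsf I_\ell\ge1$, define the balance scale

$$
r_\star=\sup\{r\le r_\ell:\ A^2B(r)\le V(r)\}.
$$

**Theorem 3.3 (Diffraction oracle).** *There are constants $C_0,C_1$ with the following properties.*

*(i) For every admissible $r\le\ell$, spectral cutoff at $\theta_r$ has worst-case risk of order $\Phi(r)$.*

*(ii) If $\mathsf I_\ell\ge1$ and $r_\star$ is admissible, then*

$$
\mathcal R^{\rm sp}\asymp\inf_{0<r\le\ell}\Phi(r)\asymp V(r_\star).
$$

*(iii) The hypotheses of (ii) hold whenever $\mathsf I_\rho\ge C_1\log N$ and $N(r_\star\wedge\rho)^d\ge C_1\log N$.*

Logarithms enter the hypotheses, but the upper and lower bounds agree up to constants. For fixed $\rho$ and $\sigma/A$, the term $A^2B(r)$ is negligible compared with $V(r)$ as $r\to0$. This explains its absence from the fixed-kernel theory.

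**Origin of the design term.** The following is a heuristic. Let $\zeta$ be the difference between $\omega$ and Lebesgue measure. An eigenfunction of $C_X$ with eigenvalue $(1+\lambda)^{-1}$ satisfies $(p_q-\lambda)u_q=(1+\lambda)(u\zeta)_q$. To first order in $\zeta$, the retained space contains $1+\sum_{|q|\ge1/r}\zeta_qe_q/p_q$ in place of the constant function. The mean squared difference is $B(r)$.

**Corollary 3.4 (Critical dimensions).** *Let $\alpha=0$ if $a=1$, and $\alpha=2$ if $a_0h\le a\le h$. Put $z=M^{\alpha/d}\sigma^2/A^2$. Under the hypotheses of Theorem 3.3(ii), $\mathcal R^{\rm sp}\asymp A^2\max\{\mathsf S_\ell,\mathsf D_\rho\}$, where*

$$
\mathsf D_\rho=M^{-1-\alpha/d}\times\begin{cases}
z^{1-d/(4\tau-\alpha)},&z\le1,\\
z^{1-d/(4-\alpha)},&z\ge1,\ d<4-\alpha,\\
\log(ez),&z\ge1,\ d=4-\alpha,\\
1,&z\ge1,\ d>4-\alpha.
\end{cases}
$$

*The hypotheses hold, in particular, if $\sigma=A$ and $M\ge C\log^2N$.*

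*Proof.* Summing (2.2) over dyadic shells, as in Lemma 4.1, gives $B(\rho t)\asymp M^{-1-\alpha/d}\Psi(t)$ for $h\le\rho t\le1$. Here $\Psi(t)=t^{4\tau-d-\alpha}$ for $t\le1$, and $\Psi(t)=1+\int_{1/t}^1v^{d+\alpha-5}dv$ for $t\ge1$. Also $V(\rho t)=A^2M^{-1-\alpha/d}zt^{-d}$. Hence $r_\star\asymp r_\ell\wedge\rho t_z$, where $t_z^d\Psi(t_z)=z$. Evaluating $V(r_\star)$ gives the formula.

If $\sigma\ge A$, then $t_z\ge1$ and $Nr_\ell^d\ge(N\ell^d)^{2\beta/(2\beta+d)}\ge M^{1/2}$. Therefore

$$
N(r_\star\wedge\rho)^d\gtrsim M^{1/2}.\tag{3.2}
$$

For $\sigma=A$ we also have $\mathsf I_\rho=M$, so Theorem 3.3(iii) applies. ∎

**Corollary 3.5 (Below the kernel-information threshold).** *Let $a=1$, $\sigma\ge A$, $\mathsf I_\ell\ge1$, and $M\ge C\log^2N$. For $d\le2$, put*

$$
\tilde\rho=\rho M^{1/(4-d)},\qquad\mathsf I_{\tilde\rho}=A^2N\tilde\rho^{\,d}/\sigma^2.
$$

*If $\mathsf I_{\tilde\rho}\ge C\log^4N$, then*

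$$
\mathcal R^{\rm sp}\asymp A^2\max\{\mathsf S_\ell,\ \mathsf I_{\tilde\rho}^{-(4-d)/4}\}.
$$

*For $d\ge3$, the formula of Corollary 3.4 holds whenever $\mathsf I_\rho\ge CM^{-1}\log^2N$.*

*Proof.* By (3.2) and Lemma 4.1(e), only the bound on $\kappa$ for $t=r_\star/\rho\ge1$ needs checking. Summation over shells shows that $\kappa(r_\star)^2$ has order $t^3/M$, $t^2\log(et)/M$, or $t^2/M$, according as $d=1$, $d=2$, or $d\ge3$. Since $t\lesssim z^{1/4}$ and $t\le n$, these are at most constant multiples of $\mathsf I_{\tilde\rho}^{-3/4}$, $\mathsf I_{\tilde\rho}^{-1/2}\log N$, and $(M\mathsf I_\rho)^{-1/2}$. Thus $r_\star$ is admissible. Finally, $z^{1-d/4}/M=\mathsf I_{\tilde\rho}^{-(4-d)/4}$. ∎

In every dimension, the risk can therefore tend to zero while $\mathsf I_\rho\to0$. For $d\le2$, the new term equals the minimax information term for regularity $2-d/2$ and lengthscale $\tilde\rho\gg\rho$. Neither quantity depends on $\tau$.

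## 4. Proofs of the main results

| Result | Upper bound | Lower bound |
|---|---|---|
| Lattice oracle | ordering of aliased eigenvalues | results of [15] |
| Concave filters | none claimed | shrinkage or variance |
| Diffraction oracle | corrected Fourier modes | size of the correction; eigenvalue count |

### 4.1. Preliminary estimates

Since $\tau\ge1$,

$$
p(t)\asymp(\rho t)^2\vee(\rho t)^{2\tau},\qquad p(t)/t^2\text{ is nondecreasing}.\tag{4.1}
$$

In particular, $p_k\le\Lambda/4$ for $|k|\le1/(2r)$, and $p_k\ge4\Lambda$ for $|k|\ge2/r$. Fix $h\le r\le1$ and put

$$
\delta=(h/\rho)^{2\tau},\qquad R_q=(p_q+\Lambda)^{-1},\qquad s_q=s(|q|\vee r^{-1}),
$$

$$
\Sigma_0=\frac1N\sum_qR_q,\qquad\Sigma_1=\frac1N\sum_qs_qR_q,\qquad\Sigma_2=\frac1N\sum_qs_qR_q^2.
$$

We take $C_0$ large enough that admissibility implies $r\ge2h$ and $\kappa=\kappa(r)\le1$.

**Lemma 4.1 (Weights).**

*(a) If $|q|\le|q'|$, then $s_{q'}R_{q'}\le2s_qR_q$.*

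*(b) $\theta\Sigma_1\lesssim\Sigma_2$, $\ \Sigma_0\Sigma_1\lesssim\Sigma_2$, and $\Lambda\Sigma_0\lesssim[N(r\wedge\rho)^d]^{-1}$.*

*(c) On each coset of $n\mathbb Z^d$, the sum of $1/p_q$ over $\|q\|_\infty\ge n/2$ is $\lesssim\delta$. Moreover, $\delta\lesssim\Sigma_1\le\Sigma_0$ and $\delta\Lambda\lesssim1$.*

*(d) $B(r)\asymp\Sigma_2$, $\ \kappa^2\asymp\Sigma_1/(\theta^2\Lambda)$, and $\Sigma_2\lesssim\theta^2\kappa^2$. If $r\ge2h$, then $B(r/2)\asymp B(r)$.*

*(e) If $r\le\rho$, then $\kappa^2\lesssim(Nr^d)^{-1}$. If $r\ge\rho$, then $\kappa^2\lesssim(r/\rho)^dB(r)$.*

Write $\zeta=\omega-dx=\zeta^{\rm B}+\zeta^{\rm D}$, where

$$
\zeta^{\rm B}=\mathbb E\omega-dx,\qquad\zeta^{\rm D}=\sum_j\zeta^j,\qquad\zeta^j=N^{-1}(\delta_{x_j}-\mathbb E\delta_{x_j}).
$$

The coefficients of $\zeta^{\rm B}$ have modulus at most one and vanish outside $n\mathbb Z^d\setminus\{0\}$. For $|k|\le1/(2r)$ we have $s(|q-k|)\lesssim s_q$. Hence (2.2) and Lemma 4.1(b),(c) give

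$$
\sum_qR_q\,\mathbb E|\zeta_{q-k}|^2\lesssim\Sigma_1,\qquad\sum_qR_q^2\,\mathbb E|\zeta_{q-k}|^2\lesssim\Sigma_2.\tag{4.2}
$$

**Lemma 4.2 (Sampling).** *Let $x_j'$ be an independent copy of $x_j$. For continuous $u$,*

$$
\mathbb E\|u\|_N^2\lesssim\|u\|_2^2,\qquad\sum_j\mathbb E|u(x_j)-u(x_j')|^2\lesssim N\sum_qs(|q|)|u_q|^2.
$$

*Moreover, $|\zeta^j_q|\lesssim s(|q|)^{1/2}/N$, and for every summable sequence $(c_q)$,*

$$
\mathbb E\Big|\sum_qc_q\zeta^{\rm D}_q\Big|^2\lesssim\frac1N\sum_qs(|q|)|c_q|^2.\tag{4.3}
$$

We use the norms

$$
\|u\|_+^2=\sum_qR_q^{-1}|u_q|^2,\qquad\|u\|_-^2=\sum_qR_q|u_q|^2,\qquad\|u\|_*^2=\|u\|_2^2+\theta\|u\|_{\mathcal H}^2.
$$

Let $\varepsilon$ be the smallest number such that

$$
\Big|\int u\bar v\,d\zeta\Big|\le\varepsilon\theta\|u\|_+\|v\|_+\qquad(u,v\in\mathcal H).\tag{4.4}
$$

Comparing Fourier weights, and then using (4.4), gives

$$
\theta\|u\|_+^2\le\|u\|_*^2\le\frac2\Lambda\|u\|_+^2,\qquad\big|\|u\|_N^2-\|u\|_2^2\big|\le\varepsilon\|u\|_*^2.\tag{4.5}
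$$

**Lemma 4.3 (Relative concentration).** *Fix $\varepsilon_0\in(0,1/8]$ and $\Gamma\ge1$. If $C_0$ is large enough in terms of these numbers and $r$ is admissible, then $\Omega=\{\varepsilon\le\varepsilon_0\}$ has probability at least $1-N^{-\Gamma}$.*

**Lemma 4.4 (Centered quadratic term).** *Let $|k|\le1/(2r)$ and $0\le g_q\le R_q$. Put $F_q=\sum_{q'}g_{q'}\zeta_{q'-k}\zeta_{q-q'}$. Then $0\le\mathbb EF_k\lesssim\Sigma_1$ and*

$$
\sum_qR_q\,\mathbb E\big|F_q-\mathbf 1_{\{q=k\}}\mathbb EF_k\big|^2\lesssim\Sigma_1\Sigma_2.
$$

These four lemmas are proved in the supplement. We also use three facts from [15].

- **(F1)** There is a finite subset of $\mathcal F$, independent of the design, over which every estimator has average risk $\gtrsim A^2(1\wedge\mathsf S_\ell)$. This is the Assouad argument of [15, Lem. 4.6]. It uses only the number of design points, so it can be averaged over a random design.
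- **(F2)** On a sufficiently fine lattice, every estimator has worst-case risk $\gtrsim A^2(h/\ell)^{2\beta}$. The $L^2$ distance from $1$ to the span of the kernel translates is $\gtrsim\delta$ [15, Lems. 4.5 and 4.10].
- **(F3)** On such a lattice with $\rho\ge\sqrt d\,h$, the interpolation map $Q_0$ satisfies $\|Q_0y\|_2\lesssim\|y\|_N$. For $f\in\mathcal F$, $\|f-Q_0f\|_2\lesssim A[(h/\ell)^\beta+\delta]$. For $r\ge h$, the part of $f$ above frequency $1/(2r)$ has empirical norm $\lesssim A(r/\ell)^\beta$ [15, Lem. 4.1, Cor. 4.3, Lem. 4.8].

### 4.2. Proof of the lattice theorem

*Proof of Theorem 3.1.* The lower bound follows from (F1) and (F2), since $\widehat f_\varphi$ lies in the span of the translates.

Let $C'$ be a large constant. If $\rho<C'h$ or $\mathsf I_\ell<1$, the zero filter gives the upper bound. Otherwise take $r=r_\ell\vee C'h\le\ell$. Write $\mu(k)=(1+p(|k|))^{-1}$ for $k\in\mathbb R^d$. The sampled modes $e_k$, for representatives $\|k\|_\infty\le n/2$ modulo $n$, diagonalize the normalized kernel matrix. Their eigenvalues are

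$$
\mu(k)+\mathcal A(k),\qquad\mathcal A(k)=\sum_{j\ne0}\mu(k+nj).
$$

The function $\mathcal A$ is even, and its Hessian is $O(\delta h^2)$ on this cube. Thus $|\mathcal A(k)-\mathcal A(0)|\lesssim\delta h^2|k|^2$. If $|k|\le1/(2r)$ or $|k|\ge2/r$, then

$$
|\mu(k)-\theta|=\theta\mu(k)|p_k-\Lambda|\ge\tfrac34\theta\mu(k)p_k\gtrsim\theta h^2|k|^2.
$$

Now $\theta/\delta\asymp((r\wedge\rho)/h)^{2\tau}$ is large. Hence cutoff at $\theta+\mathcal A(0)$ retains every mode with $|k|\le1/(2r)$ and none with $|k|\ge2/r$.

This estimator is $Q_0$ composed with an empirical orthogonal projection of rank $\lesssim r^{-d}$. The projection fixes the part of $f$ below frequency $1/(2r)$. By (F3), the risk is $\lesssim A^2(r/\ell)^{2\beta}+A^2\delta^2+V(r)$, as required. ∎

### 4.3. Proof of the diffraction theorem

Let $W$ be the span of the eigenfunctions with eigenvalue greater than $\theta$. Let $\Pi$ be the $\mathcal H$-orthogonal projection onto $W^\perp$. The spaces $W$ and $W^\perp$ are also orthogonal for $\langle\cdot,\cdot\rangle_N$. Let $P_>$ be the Fourier projection onto $\{|q|\ge2/r\}$.

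**Lemma 4.5 (Retained and discarded spaces).** *Suppose $\varepsilon\le1/8$.*

*(a) $\dim W\asymp r^{-d}$, and $\|w\|_2\asymp\|w\|_N$ for $w\in W$.*

*(b) $\|P_>w\|_2\lesssim\varepsilon\|w\|_N$ for $w\in W$.*

*(c) $\|\Pi u\|_*\lesssim\|u\|_*$ for $u\in\mathcal H$.*

*(d) For $\psi\in\mathcal H$ and real $\lambda\le\Lambda/2$, define the residual $\Delta$ by*

$$
\Delta_q=(p_q-\lambda)\psi_q-(1+\lambda)(\psi\zeta)_q.
$$

*Then $\|\Pi\psi\|_*^2\lesssim\|\Delta\|_-^2/\Lambda$.*

*Proof.* Put $\mathcal Q(u)=\|u\|_{\mathcal H}^2+(\Lambda-1)\|u\|_N^2$. Then $\mathcal Q(u)-\|u\|_+^2=(\Lambda-1)\int|u|^2d\zeta$. Since $|\Lambda-1|\theta\le1$,

$$
|\mathcal Q(u)-\|u\|_+^2|\le\varepsilon\|u\|_+^2.\tag{4.6}
$$

(a) On $W$ we have $\|w\|_{\mathcal H}^2\le(1+\Lambda)\|w\|_N^2$. Hence

$$
\|w\|_+^2\le2\mathcal Q(w)\le4\Lambda\|w\|_N^2.\tag{4.7}
$$

By (4.4), $|\|w\|_N^2-\|w\|_2^2|\le4\varepsilon\|w\|_N^2$, which gives the norm equivalence. It follows that $\sum_qp_q|w_q|^2\le7\Lambda\|w\|_2^2$. No nonzero $w\in W$ can therefore have vanishing coefficients throughout $\{|q|\le3/r\}$, so $\dim W\lesssim r^{-d}$.

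Conversely, if $u\ne0$ has frequencies in $\{|q|\le1/(2r)\}$, then

$$
(1+\Lambda)\|u\|_N^2-\|u\|_{\mathcal H}^2\ge\sum_q\big(\Lambda-p_q-\varepsilon(p_q+\Lambda)\big)|u_q|^2>0.
$$

The min–max principle gives $\dim W\gtrsim r^{-d}$.

(b) For $t_i>\theta$ we have $|t_i^{-1}-1|\le\Lambda$, where the lower bound follows from $\mathcal Q(u^{(i)})\ge0$. For $w\in W$, let $w'=C_X^{-1}w\in W$. Then $\|w'-w\|_N\le\Lambda\|w\|_N$ and $\|w'\|_N\le\theta^{-1}\|w\|_N$. The equation $C_Xw'=w$ reads

$$
p_qw_q=(w'-w)_q+(w'\zeta)_q.
$$

By (4.4) and (4.7), $\|w'\zeta\|_-\le\varepsilon\theta\|w'\|_+\le2\varepsilon\Lambda^{1/2}\|w\|_N$.

Let $T$ be the norm of $P_>:(W,\|\cdot\|_N)\to L^2$. For $|q|\ge2/r$ we have $p_q\ge4\Lambda$ and $p_q^{-2}\lesssim R_q/\Lambda$. Dividing the last display by $p_q$ gives $T\le T/4+C\varepsilon$.

(c) For $0\le t\le\theta$ we have $\Lambda t\le1-t$. Consequently, for $\lambda\le\Lambda/2$,

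$$
1+(\Lambda-1)t\le2(1-t)\le4\big(1-(1+\lambda)t\big).\tag{4.8}
$$

On $W^\perp$, the first inequality and (4.6) give $\Lambda\|u\|_2^2\le2\mathcal Q(u)\le4\|u\|_{\mathcal H}^2$. Together with $\|u\|_2\le\|u\|_{\mathcal H}$, this yields $\|u\|_2^2\lesssim\theta\|u\|_{\mathcal H}^2$ on $W^\perp$. Since $\Pi$ is a contraction on $\mathcal H$, (c) follows.

(d) By (4.6), (4.8), and the fact that $\Pi$ commutes with $C_X$,

$$
\tfrac18\|\Pi\psi\|_+^2\le\big\langle(I-(1+\lambda)C_X)\psi,\Pi\psi\big\rangle_{\mathcal H}=\sum_q\Delta_q\overline{(\Pi\psi)_q}\le\|\Delta\|_-\|\Pi\psi\|_+.
$$

Now apply (4.5). ∎

The next lemma constructs the approximate eigenfunctions. The upper bound uses $L=1$. The lower bound takes $L$ large, so that the residual is small compared with the correction.

**Lemma 4.6 (Corrected Fourier modes).** *Let $r$ be admissible, $L\ge1$, and $|k|\le1/(2Lr)$. Put $b_k=1+p_k$ and*

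$$
\chi=b_k\sum_{|q|\ge1/(Lr)}\frac{\zeta_{q-k}}{p_q-p_k}\,e_q.
$$

*Then*

$$
\mathbb E\|\chi\|_*^2\lesssim_Lb_k^2\Sigma_2,\qquad
\mathbb E\big[\mathbf 1_\Omega\|\Pi(e_k+\chi)\|_*^2\big]\le\big(CL^{-d}+C_L\kappa^2\big)b_k^2\Sigma_2.\tag{4.9}
$$

*In particular,*

$$
\mathbb E\big[\mathbf 1_\Omega\|\Pi e_k\|_*^2\big]\lesssim b_k^2\Sigma_2\qquad(|k|\le1/(2r)).\tag{4.10}
$$

*The constants do not depend on $\varepsilon_0\le1/8$.*

*Proof.* For $|q|\ge1/(Lr)$, (4.1) gives $p_q-p_k\ge\frac34p_q\gtrsim_LR_q^{-1}$. Also $\theta(1+p_q)R_q^2\le R_q^2+\theta R_q$. The first bound follows from (4.2) and Lemma 4.1(b).

Put

$$
\gamma=\mathbb E(\chi\zeta)_k,\qquad m=\frac{b_k\gamma}{1+\gamma},\qquad\lambda=p_k-m.
$$

By Lemma 4.4, $0\le\gamma\lesssim_Lb_k\Sigma_1$. Since $b_k\le\theta^{-1}$, Lemma 4.1(d) gives $b_k^2\Sigma_1\lesssim\Lambda\kappa^2$. Thus

$$
0\le m\le b_k,\qquad m\lesssim_Lb_k^2\Sigma_1\lesssim\Lambda\kappa^2,\qquad\lambda\le\Lambda/4.
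$$

Let $P_0$ project onto $\{|q|<1/(Lr)\}$. Because $(b_k-m)\gamma=m$, the residual of $\psi=e_k+\chi$ is

$$
\Delta=-b_kP_0(e_k\zeta)+m\,e_k\zeta+m\chi-(b_k-m)(\chi\zeta-\gamma e_k).
$$

In the first term $|q-k|<n$ and $\zeta_0=0$. It therefore contains no Bragg peak and has $O((Lr)^{-d})$ nonzero coefficients. Since $\Sigma_2\gtrsim r^{-d}s_0/(N\Lambda^2)$,

$$
\Lambda^{-1}\mathbb E\|b_kP_0(e_k\zeta)\|_-^2\lesssim b_k^2(Lr)^{-d}\frac{s_0}{N\Lambda^2}\lesssim L^{-d}b_k^2\Sigma_2.
$$

For the other terms, use (4.2), Lemma 4.4, and $\Sigma_1^2\le\Sigma_0\Sigma_1\lesssim\Sigma_2$:

$$
\begin{aligned}
\Lambda^{-1}m^2\,\mathbb E\|e_k\zeta\|_-^2&\lesssim_L\kappa^2b_k^2\Sigma_1^2\lesssim\kappa^2b_k^2\Sigma_2,\\
\Lambda^{-1}m^2\,\mathbb E\|\chi\|_-^2&\le(m/\Lambda)^2\,\mathbb E\|\chi\|_2^2\lesssim_L\kappa^4b_k^2\Sigma_2,\\
\Lambda^{-1}b_k^2\,\mathbb E\|\chi\zeta-\gamma e_k\|_-^2&\lesssim_L\Lambda^{-1}b_k^4\Sigma_1\Sigma_2\lesssim\kappa^2b_k^2\Sigma_2.
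\end{aligned}
$$

Lemma 4.5(d) now proves (4.9). For (4.10), take $L=1$, write $\Pi e_k=\Pi\psi-\Pi\chi$, and apply Lemma 4.5(c). ∎

**Lemma 4.7 (Design bias lower bound).** *The constants $\varepsilon_0$ and $C_0$ can be chosen so that the following holds for admissible $r$. There is an event $\Omega'\subset\Omega$, of probability at least $c>0$, on which every monotone filter with $\varphi(\theta)\le1/2$ satisfies*

$$
\|1-\varphi(C_X)1\|_2^2\gtrsim B(r).
$$

*Proof.* Take $k=0$ in Lemma 4.6, and let

$$
\chi^\sharp=\sum_{|q|\ge2/r,\ q\notin n\mathbb Z^d}\frac{\zeta_q}{p_q}e_q.
$$

This function does not depend on $L$, and $\|P_>\chi\|_2\ge\|\chi^\sharp\|_2$. The weights $s_qR_q^2$ vary by bounded factors across adjacent dyadic shells. A fixed proportion of each shell lies outside $n\mathbb Z^d$. Thus (2.2) gives $\mathbb E\|\chi^\sharp\|_2^2\asymp\Sigma_2$.

By Lemma 4.2, $\chi^\sharp$ is a sum of $N$ independent centered functions, each of squared norm $\lesssim\Sigma_2/N$. Expanding the fourth moment gives $\mathbb E\|\chi^\sharp\|_2^4\lesssim\Sigma_2^2$. By the Paley–Zygmund inequality, there is $c_1>0$, independent of $L$, such that

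$$
\mathbb P\{\|P_>\chi\|_2^2\ge c_1\Sigma_2\}\ge c_1.
$$

Write $\Pi1=\Pi(1+\chi)-\chi+(I-\Pi)\chi$. The last term lies in $W$ and has empirical norm at most $\|\chi\|_N\lesssim\|\chi\|_*$. On $\Omega$, Lemma 4.5(b) therefore gives

$$
\|\Pi1\|_2\ge\|P_>\chi\|_2-\|\Pi(1+\chi)\|_2-C\varepsilon_0\|\chi\|_*.
$$

By (4.9), the subtracted terms have second moment on $\Omega$ at most $(CL^{-d}+C_L\kappa^2+C_L\varepsilon_0^2)\Sigma_2$. Choose $L$ large, then $\varepsilon_0$ small, and then $C_0$ large. Markov's inequality, (4.10), and Lemma 4.3 yield an event $\Omega'\subset\Omega$ of probability at least $c_1/2$ on which

$$
\|\Pi1\|_2^2\ge\tfrac14c_1\Sigma_2,\qquad\|\Pi1\|_*^2\le C_2\Sigma_2.\tag{4.11}
$$

The constant $C_2$ does not depend on $\varepsilon_0$.

It remains to pass to a general filter. This needs care because the eigenfunctions are not orthogonal in $L^2$. Put $e=1-\varphi(C_X)1$. By (4.5),

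$$
2\|e\|_2^2\ge\|e\|_N^2-\varepsilon\theta\|e\|_{\mathcal H}^2.
$$

The quadratic form on the right splits over $W\oplus W^\perp$ and is nonnegative on $W$. Since $\frac12\le1-\varphi\le1$ on $[0,\theta]$, another use of (4.5) gives

$$
2\|e\|_2^2\ge\tfrac14\|\Pi1\|_N^2-\varepsilon\theta\|\Pi1\|_{\mathcal H}^2\ge\tfrac14\|\Pi1\|_2^2-2\varepsilon_0\|\Pi1\|_*^2.
$$

If $\varepsilon_0\le c_1/(64C_2)$, the claim follows from (4.11) and Lemma 4.1(d). ∎

*Proof of Theorem 3.3.*

*Upper bound in (i).* Write $f=f^{\rm lo}+f^{\rm hi}$, where $f^{\rm lo}$ contains the frequencies $|k|\le1/(2r)$. Cutoff is empirical least squares over $W$. On $\Omega$, Lemma 4.5(a) bounds its variance by $CV(r)$. It also bounds the $L^2$ norm of the fit to $f^{\rm hi}$ by $C\|f^{\rm hi}\|_N$. By Lemma 4.2, $f^{\rm hi}$ thus contributes at most $C\|f^{\rm hi}\|_2^2\lesssim A^2(r/\ell)^{2\beta}$.

The error on $f^{\rm lo}$ is $\Pi f^{\rm lo}$. Translation by $h\mathbb Z^d$ preserves both $\Omega$ and the law of $\omega$. Hence $\mathbb E[\mathbf 1_\Omega\langle\Pi e_k,\Pi e_{k'}\rangle_{L^2}]=0$ unless $k\equiv k'$ modulo $n$. Since $1/r<n$, (4.10) gives

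$$
\mathbb E\big[\mathbf 1_\Omega\|\Pi f^{\rm lo}\|_2^2\big]\lesssim\Sigma_2\sum_{|k|\le1/(2r)}b_k^2|f_k|^2\lesssim A^2\Sigma_2\big[1+\theta^{-2}(r/\ell)^{2\beta}\big].
$$

For the last step, note that $b_k\lesssim1$ when $|k|\le1/\rho$. When $1/\rho\le|k|\le1/r$, the ratio of $b_k^2$ to the target weight has order $(\rho|k|)^{4\tau}(\ell|k|)^{-2\beta}$. This power of $|k|$ is bounded by its endpoint values. By Lemma 4.1(d), the resulting bound is $\lesssim\Phi(r)$.

Outside $\Omega$, use $\|\widehat f_\varphi\|_2^2\le\|\widehat f_\varphi\|_{\mathcal H}^2\le\theta^{-1}\|y\|_N^2$. We have $\theta^{-1}\lesssim h^{-2\tau}$ and $\|f\|_\infty^2\lesssim A^2\ell^{-d}\le A^2N$. On the other hand, $\Phi(r)\gtrsim A^2h^{2\beta}+\sigma^2/N$. The contribution of $\Omega^c$ is therefore $\lesssim\Phi(r)$ for a large fixed $\Gamma$.

*Lower bound in (i).* By (2.1) and Lemma 4.5(a), the variance is $\gtrsim V(r)$. Lemma 4.7 with $f\equiv A$ gives $A^2B(r)$. For the target term, take $f=cA(r/\ell)^\beta\cos(2\pi k\cdot x)\in\mathcal F$ with $2/r\le|k|\le3/r$. On $\Omega$, Lemma 4.5(b) gives

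$$
\|\Pi f\|_2\ge\|f\|_2-\|P_>(I-\Pi)f\|_2\ge(1-C\varepsilon_0)\|f\|_2.
$$

For small $\varepsilon_0$, this supplies the remaining term.

*Part (ii).* The function $B$ is nondecreasing and right-continuous, and $V$ is decreasing. By Lemma 4.1(d),

$$
A^2B(r_\star)\lesssim A^2B(r_\star/2)\le V(r_\star/2)\lesssim V(r_\star).\tag{4.12}
$$

Thus $\Phi(r_\star)\asymp V(r_\star)$, and (i) gives the upper bound. Either $r_\star=r_\ell$ or $A^2B(r_\star)\ge V(r_\star)$. In both cases, monotonicity gives $\inf_r\Phi(r)\ge V(r_\star)$.

If $r_\star=r_\ell$, the lower bound on $\mathcal R^{\rm sp}$ is (F1). Otherwise take $r=r_\star$ and $f\equiv A$, and fix a design in $\Omega'$. If $\varphi(\theta)>1/2$, the variance in (2.1) is $\gtrsim V(r_\star)$ by Lemma 4.5(a). If $\varphi(\theta)\le1/2$, the squared bias is $\gtrsim A^2B(r_\star)\ge V(r_\star)$ by Lemma 4.7. This alternative holds separately for each design, so it covers design-dependent filters. Averaging proves (ii).

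*Part (iii).* We have $\mathsf I_\ell\ge\mathsf I_\rho\ge1$. If $r_\star\le\rho$, apply the first bound in Lemma 4.1(e). If $r_\star\ge\rho$, the second bound and (4.12) give

$$
\kappa(r_\star)^2\lesssim(r_\star/\rho)^dV(r_\star)/A^2=\mathsf I_\rho^{-1}.
$$

In either case (3.1) holds for large $C_1$. ∎

### 4.4. Proof of the concave-filter bound

*Proof of Proposition 3.2.* Take $r=\rho$, which is admissible by Lemma 4.1(e). Then $\theta\asymp1$, and on $\Omega$ the spectrum of $C_X$ lies in $[0,2]$ by (4.5). If $\varphi(\theta)\le\theta/4$, concavity gives $\varphi(2)\le1/2$. Hence $\|\varphi(C_X)1\|_2\le\|\varphi(C_X)1\|_{\mathcal H}\le1/2$, and the target $f\equiv A$ has squared bias at least $A^2/4$. Otherwise Lemma 4.5(a) gives variance $\gtrsim V(\rho)=A^2/\mathsf I_\rho$.

For ridge, take $r=r_\rho$, so that $A^2\theta^2\asymp V(r)=A^2\mathsf I_\rho^{-4\tau/(4\tau+d)}$. If $\eta\le\theta$, the variance on $\Omega$ is $\gtrsim V(r)$. If $\eta>\theta$, Jensen's inequality recovers the shrinkage bound of [15, Lem. 4.12]:

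$$
\int\big(1-\varphi(C_X)1\big)\,dx=\big\langle\eta(C_X+\eta)^{-1}1,1\big\rangle_{\mathcal H}\ge\frac\eta{1+\eta}\ge\frac\theta2.
$$

The target $f\equiv A$ then has squared bias $\gtrsim A^2\theta^2$. ∎

## 5. Discussion

**Filter and design.** The kernel-information term in (1.1) belongs to the ridge, and the threshold $\mathsf I_\rho\gtrsim1$ is shared by all concave filters. Cutoff crosses this threshold by separating eigenvalues near the top of the spectrum. The gain is limited by the long-wavelength fluctuations of the design. Jitter suppresses their intensity by a factor $(h|k|)^2$ relative to independent sampling, which lowers the critical dimension from four to two.

**Scope.** Theorem 3.3 does not identify the oracle when $r_\star$ is inadmissible. This excludes nearly noiseless problems and extremely noisy ones. Jitter amplitudes $0<a\ll h$ and kernels with $\tau\le d/2+1$ are also not covered. The risk is averaged over the design before the supremum over targets is taken. The lower bound $A^2B(r)$ concerns monotone filters of the given kernel matrix, chosen without the responses, and is not a minimax bound. We make no claim about the computational cost of the cutoff.

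**Main takeaway.** Once the filter is optimized, the cost of a short Matérn kernel is determined by the diffraction of the design. The Bragg peaks of the lattice give the kernel-resolution term, and the diffuse part of a random design gives the term that replaces kernel information.

# Supplementary Materials

## SM1. Proofs of auxiliary estimates

*Proof of Lemma 4.1.* (a) With $t=|q|\vee r^{-1}$, we have $1/(2p(t))\le R_q\le1/p(t)$. By (4.1), $s(t)/p(t)$ is nonincreasing.

(b) Put $K=(r\wedge\rho)^{-1}$, so that $1\le K\le n$ and $p(K)\asymp\theta^{-1}$. For $|q|\ge K$,

$$
R_q\lesssim\theta(|q|/K)^{-2\tau},\qquad s_q\le s(K)(|q|/K)^2.
$$

Since $2\tau-2>d$, the tail $|q|>K$ of each $\Sigma_i$ is bounded by a constant times the contribution of $K/2\le|q|\le K$. We may therefore restrict all three sums to $|q|\le K$. On this ball $\theta\lesssim R_q\le1/\Lambda$, which gives the first and third bounds. By (a) and the monotonicity of $R_q$,

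$$
R_q\,s_{q'}R_{q'}\le2s_qR_q^2+s_{q'}R_{q'}^2.
$$

Summing over pairs in the ball gives $\Sigma_0\Sigma_1\lesssim(K^d/N)\Sigma_2\le\Sigma_2$.

(c) For $|q|\ge n/2$ we have $p_q\asymp(\rho|q|)^{2\tau}$, which gives the coset bound. Also $\Lambda\le p(n)\asymp\delta^{-1}$. The shell $n\le|q|\le2n$ contains order $N$ points, on which $s_q\asymp1$ and $R_q\asymp\delta$. Hence $\Sigma_1\gtrsim\delta$.

(d) In $\Sigma_1$ and $\Sigma_2$, the ball $|q|<1/r$ contributes at most a constant times the shell $1/r\le|q|\le2/r$. Outside that ball, $R_q\asymp1/p_q$. By (2.2), the diffuse parts of $B(r)$ and $\theta^2\Lambda\kappa^2$ thus have orders $\Sigma_2$ and $\Sigma_1$. By (b) and (c), the Bragg parts are $\lesssim\delta^2\lesssim\Sigma_2$ and $\lesssim\delta\lesssim\Sigma_1$. Next, $\Sigma_2\le\Sigma_1/\Lambda$. Finally, halving $r$ changes each $s_q$ and $R_q$ by a bounded factor.

(e) If $r\le\rho$, then $\theta\Lambda\asymp1$, so $\kappa^2\lesssim\Lambda\Sigma_0\lesssim(Nr^d)^{-1}$.

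If $r\ge\rho$, then $\theta\asymp1$ and $\kappa^2\asymp(r/\rho)^2\Sigma_1\lesssim(r/\rho)^2\Sigma_2$. This suffices for $d\ge2$. For $d=1$, part (a) and the restriction to $|q|\le K$ give $\Sigma_1\lesssim s_0/(N\rho\Lambda)$. Since $\Sigma_2\gtrsim s_0/(Nr\Lambda^2)$, we obtain $\kappa^2\lesssim(r/\rho)\Sigma_2$. ∎

*Proof of Lemma 4.2.* Each $x_j$ has density $a^{-d}$ on a cube of side $a$. Almost every point belongs to at most $(1+a/h)^d\lesssim Na^d$ of these cubes. This proves the first bound, and also gives

$$
\sum_j\mathbb E|u(x_j)-u(x_j')|^2\lesssim Na^{-d}\int_{[-a,a]^d}\|u(\cdot+v)-u\|_2^2\,dv.
$$

On the domain of integration, $|e_q(v)-1|^2\lesssim s(|q|)$. Parseval's identity proves the second bound, and the same pointwise inequality bounds $\zeta_q^j$. Finally, independence gives

$$
\mathbb E\Big|\int u\,d\zeta^{\rm D}\Big|^2=\frac1{2N^2}\sum_j\mathbb E|u(x_j)-u(x_j')|^2,
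$$

which proves (4.3). ∎

*Proof of Lemma 4.3.* Let $v_x=(R_q^{1/2}e^{-2\pi iq\cdot x})_q\in\ell^2(\mathbb Z^d)$. Then $\varepsilon$ is the operator norm of

$$
\theta^{-1}\int v_xv_x^*\,d\zeta(x)=Z^{\rm B}+\sum_jZ_j,
$$

where the summands correspond to $\zeta^{\rm B}$ and $\zeta^j$.

The operator $Z^{\rm B}$ is block diagonal over the cosets of $n\mathbb Z^d$ and has zero diagonal. Each coset contains at most one point with $\|q\|_\infty<n/2$. By Lemma 4.1(c),(d), the squared Hilbert–Schmidt norm of each block is $\lesssim\theta^{-2}(\Lambda^{-1}+\delta)\delta\lesssim\kappa^2$. Hence $\|Z^{\rm B}\|\le\varepsilon_0/2$ for large $C_0$.

For the random part, write $v=v_{x_j}$ and $v'=v_{x_j'}$. Then $\|v\|^2=N\Sigma_0$ and $\|v-v'\|^2\lesssim N\Sigma_1$. Moreover,

$$
Z_j=(\theta N)^{-1}\,\mathbb E\big[(v-v')v^*+v'(v-v')^*\,\big|\,x_j\big].
$$

Thus Lemma 4.1(b),(d) and (3.1) give

$$
\|Z_j\|^2\lesssim\theta^{-2}\Sigma_0\Sigma_1\asymp\kappa^2\Lambda\Sigma_0\lesssim(C_0\log N)^{-2}.
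$$

Operator convexity of the square gives

$$
\mathbb EZ_j^2\preceq\frac C{\theta^2N}\,\mathbb E\big[\Sigma_0(v-v')(v-v')^*+\Sigma_1v'v'^*\big].
$$

Put $\mathcal V=\sum_j\mathbb EZ_j^2$. By Lemmas 4.2 and 4.1(a), and since $s_0\Sigma_0\le\Sigma_1$,

$$
\|\mathcal V\|\lesssim\frac{s_0\Sigma_0+\Sigma_1}{\theta^2\Lambda}\lesssim\kappa^2,\qquad\operatorname{tr}\mathcal V\lesssim N\theta^{-2}\Sigma_0\Sigma_1\lesssim N\kappa^2.
$$

We use the intrinsic-dimension Bernstein inequality [17, Thm. 7.7.1] in the following form. For independent centered self-adjoint $Z_j$ with $\|Z_j\|\le U$ and $\|\mathcal V\|\le v_0$, and for $t\ge\sqrt{v_0}+U/3$,

$$
\mathbb P\Big\{\Big\|\sum_jZ_j\Big\|>t\Big\}\le8\Big(1+\frac{\operatorname{tr}\mathcal V}{v_0}\Big)\exp\Big(-\frac{t^2/2}{v_0+Ut/3}\Big).
$$

To obtain this form, apply the cited theorem to $\pm Z_j$ on finite Fourier sections, raise the top eigenvalue of the variance bound to $v_0$, and pass to the limit.

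With $v_0=C\kappa^2$ and $t=\varepsilon_0/2$, the probability is at most $CN\exp(-c\varepsilon_0^2C_0\log N)$. This is at most $N^{-\Gamma}$ for large $C_0$. ∎

## SM2. The centered quadratic term

*Proof of Lemma 4.4.* Since $\zeta$ is real, $F_k=\sum_qg_q|\zeta_{q-k}|^2$. The first claim follows from (4.2).

For finite measures $\mu,\mu'$, put $F_q(\mu,\mu')=\sum_{q'}g_{q'}\mu_{q'-k}\mu'_{q-q'}$. The series converges absolutely, and

$$
F_q=F_q(\zeta^{\rm B},\zeta^{\rm B})+F_q(\zeta^{\rm B},\zeta^{\rm D})+F_q(\zeta^{\rm D},\zeta^{\rm B})+\sum_{i\ne j}F_q(\zeta^i,\zeta^j)+\sum_jF_q(\zeta^j,\zeta^j).
$$

We bound the centered parts and the mean separately. Throughout we use $s(|q'-k|)\lesssim s_{q'}$ and $s(|q-q'|)\lesssim s_q+s_{q'}$.

*Distinct points.* Terms belonging to different unordered pairs $\{i,j\}$ are uncorrelated. Let $\tilde\zeta^{\rm D}$ be an independent copy of $\zeta^{\rm D}$. Two applications of (4.3) give

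$$
\mathbb E\Big|\sum_{i\ne j}F_q(\zeta^i,\zeta^j)\Big|^2\le2\,\mathbb E|F_q(\zeta^{\rm D},\tilde\zeta^{\rm D})|^2\lesssim\frac1{N^2}\sum_{q'}R_{q'}^2s_{q'}(s_q+s_{q'}).
$$

Multiply by $R_q$ and sum over $q$. When $|q|\ge|q'|$, the summand is at most $2(s_qR_q)(s_{q'}R_{q'}^2)$. When $|q|\le|q'|$, Lemma 4.1(a) bounds it by $4(s_qR_q^2)(s_{q'}R_{q'})$. The total is $\lesssim\Sigma_1\Sigma_2$.

*Equal points.* The pointwise bound in Lemma 4.2 and the Cauchy–Schwarz inequality give

$$
|F_q(\zeta^j,\zeta^j)|^2\lesssim N^{-2}\,\Sigma_1(s_q\Sigma_0+\Sigma_1).\tag{SM2.1}
$$

By independence and Lemma 4.1(b),

$$
\sum_qR_q\operatorname{Var}\Big(\sum_jF_q(\zeta^j,\zeta^j)\Big)\lesssim\Sigma_0\Sigma_1^2\lesssim\Sigma_1\Sigma_2.
$$

*Mixed terms.* By (4.3) and Lemma 4.1(c), $\mathbb E|F_q(\zeta^{\rm B},\zeta^{\rm D})|^2\lesssim\delta^2/N$. This term contributes $\lesssim\Sigma_0\delta^2$. Similarly,

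$$
\sum_qR_q\,\mathbb E|F_q(\zeta^{\rm D},\zeta^{\rm B})|^2\lesssim\frac1N\sum_{\substack{q\equiv q'\ (\mathrm{mod}\ n)\\q\ne q'}}R_qs_{q'}R_{q'}^2\lesssim\delta\Sigma_2+\Sigma_0\delta^2.
$$

In the last step, sum first over $q$ when $\|q'\|_\infty\le n/2$, and first over $q'$ otherwise. Both bounds are $\lesssim\Sigma_1\Sigma_2$ by Lemma 4.1(b),(c).

*The mean.* Translating the design by $v\in h\mathbb Z^d$ preserves the law of $\zeta$ and multiplies $F_q$ by $e^{-2\pi i(q-k)\cdot v}$. Hence $\mathbb EF_q=0$ unless $q\equiv k$ modulo $n$. By (SM2.1) and Lemma 4.1(b),(c),

$$
|\mathbb EF_q|^2\lesssim\delta^2+\Sigma_0\Sigma_1\lesssim\Sigma_2.
$$

The mean at $q=k$ has been subtracted. The remaining frequencies of its coset contribute $\lesssim\delta\Sigma_2\lesssim\Sigma_1\Sigma_2$. Adding the four estimates completes the proof. ∎
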